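# A Short Proof of the Hofbauer–Hopkins Theorem on Learning in Perturbed Asymmetric Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hofbauer and Hopkins showed that an isolated interior equilibrium of a bimatrix game is stable at small noise levels, under the best response dynamics of every admissible deterministic perturbation, exactly when the game is rescaled zero sum. Stability is then global. We give a short, self-contained proof. The new part is the converse, where we write down perturbations for which play leaves the equilibrium along a straight line. This is checked by completing a square, with no Jacobian or eigenvalue. A 3×3 example shows that the converse fails if only random payoff perturbations are allowed.

*Journal of Economic Literature* classification numbers: C72, D83.

Keywords: Learning, Perturbed Best Response Dynamics, Mixed Equilibria, Rescaled Zero Sum Games.

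## 1 Introduction

Whether players can learn a mixed equilibrium often depends on how their choices are perturbed. Hofbauer and Hopkins (2005) identified the two person games in which learning succeeds whatever the perturbation. In a rescaled zero sum game, every perturbed best response dynamic has a unique rest point, and it is globally asymptotically stable (their Theorem 3.2). In any other game, each isolated interior equilibrium is unstable at small noise levels for some deterministic perturbation (their Theorem 4.3). These two statements make up their main theorem.

This paper proves both at full strength. For the first we use the convexity argument of Hofbauer and Sorin (2006). Our contribution is to the second, where the proof differs from the original in three ways. First, the perturbation is given by a formula and leaves the equilibrium in place, so no moving rest point has to be followed. Second, the dynamics are solved exactly on a line segment, which replaces the whole spectral analysis. Third, the algebraic step, which the original quotes from Hofbauer and Sigmund (1998), is proved in a few lines by noting that a certain ratio depends on neither of its arguments.

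Section 2 sets out the model, and Sections 3 and 4 contain the entire proof. Section 5, on which the proof does not depend, shows that random perturbations cannot replace deterministic ones in the converse. Section 6 compares the argument with earlier work.

## 2 Perturbed Best Response Dynamics

Player 1 has $n\ge2$ strategies and the $n\times m$ payoff matrix $A=(a_{ij})$. Player 2 has $m\ge2$ strategies and the $m\times n$ payoff matrix $B=(b_{ji})$. We write $S_n$ for the simplex, $\mathbb R^n_0=\{\xi\in\mathbb R^n:\sum_i\xi_i=0\}$ for its tangent space, and $z=(x,y)$ for a point of $S=S_n\times S_m$. Interiors and derivatives are relative to the affine hulls of these sets.

The perturbations are those of Hofbauer and Hopkins. A $C^2$ function $v_1:\operatorname{int}S_n\to\mathbb R$ is *admissible* if

1. $v_1''(p)$ is negative definite on $\mathbb R^n_0$ for every $p$;
2. $|v_1'(p)|\to\infty$ as $p\to\partial S_n$.

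The same definition applies to $v_2$ on $\operatorname{int}S_m$. At noise level $\varepsilon>0$ the perturbed payoffs are

$$\pi_1(p,y)=p\cdot Ay+\varepsilon v_1(p),\qquad \pi_2(x,q)=q\cdot Bx+\varepsilon v_2(q).$$

These have unique interior maximisers $p(y)$ and $q(x)$, which are $C^1$ functions.[^1] With $R(z)=(p(y),q(x))$, the *perturbed best response dynamics* are

$$\dot z=R(z)-z. \tag{1}$$

Since $z(t)=e^{-t}z(0)+\int_0^te^{s-t}R(z(s))\,ds$, an orbit starting in $S$ lies in $\operatorname{int}S$ for all $t>0$.

It remains to say which rest point belongs to a given equilibrium. An interior point $z^*=(x^*,y^*)$ is a Nash equilibrium exactly when both players are indifferent, that is,

$$\xi\cdot Ay^*=0,\qquad \eta\cdot Bx^*=0\qquad\text{for all }\xi\in\mathbb R^n_0,\ \eta\in\mathbb R^m_0. \tag{2}$$

The rest points of (1) are the solutions of the first order conditions

$$\xi\cdot Ay+\varepsilon v_1'(x)\xi=0,\qquad \eta\cdot Bx+\varepsilon v_2'(y)\eta=0\qquad\text{for all }\xi\in\mathbb R^n_0,\ \eta\in\mathbb R^m_0.$$

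At $\varepsilon=0$ these form the square linear system (2), which is nonsingular if $z^*$ is isolated. In that case the implicit function theorem gives a neighbourhood of $z^*$ that contains exactly one rest point $\hat z_\varepsilon$ for each small $\varepsilon>0$, and $\hat z_\varepsilon\to z^*$. This is the *perturbed equilibrium* associated with $z^*$.

## 3 Global Convergence

The game is *rescaled zero sum* if there are constants $\alpha,\beta>0$ and $c_j,d_i$ with

$$(\alpha a_{ij}+c_j)+(\beta b_{ji}+d_i)=0\qquad\text{for all }i,j. \tag{3}$$

The Lyapunov function below is that of Hofbauer and Hopkins, and the estimate (4) follows Hofbauer and Sorin (2006).

**Theorem 3.1** *Let the game be rescaled zero sum. For all admissible $v_1,v_2$ and all $\varepsilon>0$, the dynamics (1) have exactly one rest point, and it is globally asymptotically stable on $S$.*

**Proof:** Passing to the rescaled payoffs in (3), and multiplying $v_1$ by $\alpha$ and $v_2$ by $\beta$, does not change $R$. So assume $B=-A^T$. Put $v(z)=\varepsilon v_1(x)+\varepsilon v_2(y)$, and for interior points $\tilde z=(\tilde x,\tilde y)$ and $z=(x,y)$ let

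$$F(\tilde z,z)=\tilde x\cdot Ay-x\cdot A\tilde y+v(\tilde z)-v(z).$$

Then $F$ is antisymmetric, it is convex in its second argument, and $R=R(z)$ is the unique maximiser of $F(\cdot,z)$. Hence $V(z)=F(R,z)$ is nonnegative and vanishes exactly at rest points. Since $\partial_1F(R,z)=0$, convexity gives

$$\dot V=V'(z)(R-z)=\partial_2F(R,z)(R-z)\le F(R,R)-F(R,z)=-V. \tag{4}$$

Let $\hat z$ minimise $V$ on the convex hull of $R(S)$, a compact subset of $\operatorname{int}S$. The derivative of $V$ at $\hat z$ towards $R(\hat z)$ is nonnegative, so (4) forces $V(\hat z)=0$. Thus $\hat z$ is a rest point. It is the only one, because

$$V(z)\ge F(\hat z,z)=-F(z,\hat z)>0\qquad\text{for }z\ne\hat z.$$

The function $F(\hat z,\cdot)$ is convex and vanishes at $\hat z$. Outside any small ball around $\hat z$, it is therefore at least its positive minimum on the bounding sphere. So the neighbourhoods $\{V<\mu\}$ shrink to $\hat z$ as $\mu\downarrow0$. By (4), each of them is forward invariant and is entered by every orbit, since all orbits are interior for $t>0$. QED

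## 4 The Converse

On $\mathbb R^n_0\times\mathbb R^m_0$ consider the bilinear forms

$$f(\xi,\eta)=\xi\cdot A\eta,\qquad g(\xi,\eta)=\eta\cdot B\xi.$$

Call the game *nontrivial* if neither form vanishes identically. A game with an isolated interior equilibrium $(x^*,y^*)$ is nontrivial. Indeed, by (2), $f\equiv0$ would make every $(x^*,y)$ an equilibrium, and $g\equiv0$ would do the same for every $(x,y^*)$.

As in Hofbauer and Hopkins, instability will come from a direction in which both forms are positive.

**Lemma 4.1** *If a nontrivial game is not rescaled zero sum, then $f(\xi,\eta)>0$ and $g(\xi,\eta)>0$ for some $\xi\in\mathbb R^n_0$ and $\eta\in\mathbb R^m_0$.*

**Proof:** Suppose there is no such pair. Choose nonempty open sets $U\subset\mathbb R^n_0$ and $W\subset\mathbb R^m_0$ with $f>0$ on $U\times W$. For fixed $\eta$, the linear forms $f(\cdot,\eta)$ and $g(\cdot,\eta)$ are linearly dependent, since otherwise we could solve $f=g=1$. So on $U\times W$ the ratio $g/f$ does not depend on $\xi$. For the same reason it does not depend on $\eta$. It is therefore a constant $-\alpha\le0$.

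The bilinear form $\alpha f+g$ vanishes on an open set, hence everywhere, and $\alpha>0$ because $g\not\equiv0$. Evaluate it at the differences of unit vectors $(e_i-e_1,e_j-e_1)$. This shows that $h_{ij}=\alpha a_{ij}+b_{ji}$ satisfies $h_{ij}=h_{i1}+h_{1j}-h_{11}$, which is (3) with $\beta=1$, $c_j=h_{11}-h_{1j}$ and $d_i=-h_{i1}$. This is a contradiction. QED

We now arrange that player 1 answers a move along $\eta$ by a larger move along $\xi$, and that player 2 does the reverse.

**Theorem 4.2** *Let $z^*$ be an interior equilibrium of a nontrivial game that is not rescaled zero sum. There are admissible $v_1,v_2$ such that, for every $\varepsilon\in(0,1)$, the point $z^*$ is a rest point of (1) and is not Lyapunov stable.*

**Proof:** Take $\zeta=(\xi,\eta)$ from Lemma 4.1, shortened so that all coordinates of $z^*\pm\zeta$ exceed some $\delta>0$. Put $a=\xi\cdot A\eta>0$. The function $\phi(t)=\max\{0,1/t-1/\delta\}^3$ is convex and $C^2$ for $t>0$, vanishes for $t\ge\delta$, and tends to infinity as $t\downarrow0$.[^2]

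Since $a\neq0$, each $p\in\operatorname{int}S_n$ has a unique expression

$$p=x^*+s\xi+w,\qquad s\in\mathbb R,\quad w\in\mathbb R^n_0,\quad w\cdot A\eta=0.$$

Define

$$v_1(p)=-\frac a2s^2-|w|^2-\sum_i\phi(p_i). \tag{5}$$

This is a negative definite quadratic form in $p-x^*$ plus a concave function. By concavity, $|v_1'(p)|\,|x^*-p|\ge v_1(x^*)-v_1(p)\to\infty$ as $p\to\partial S_n$. So $v_1$ is admissible.

By (2), $(p-x^*)\cdot A(y^*+r\eta)=ars$. Completing the square gives

$$\pi_1(p,y^*+r\eta)=C-\varepsilon\Big[\frac a2\Big(s-\frac r\varepsilon\Big)^2+|w|^2+\sum_i\phi(p_i)\Big],$$

where $C$ does not depend on $p$. The bracket is nonnegative, and for $|r|\le\varepsilon$ it vanishes at $p=x^*+(r/\varepsilon)\xi$. This point is therefore the perturbed best response to $y^*+r\eta$.

Define $v_2$ in the same way, with $(y^*,\eta,\xi,B)$ in place of $(x^*,\xi,\eta,A)$. Then

$$R(z^*+r\zeta)=z^*+\frac r\varepsilon\,\zeta\qquad\text{for }|r|\le\varepsilon. \tag{6}$$

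So $z^*$ is a rest point. For any $r_0\in(0,\varepsilon)$, however small,

$$z(t)=z^*+r_0\,e^{(1/\varepsilon-1)t}\,\zeta$$

solves (1) until it reaches $z^*+\varepsilon\zeta$, which it does in finite time. Hence $z^*$ is not Lyapunov stable. QED

The theorem of Hofbauer and Hopkins follows.

**Theorem 4.3** *For a bimatrix game with an isolated interior equilibrium $z^*$, the following are equivalent.*

*(a) The game is rescaled zero sum.*

*(b) For all admissible $v_1,v_2$, the perturbed equilibrium $\hat z_\varepsilon$ is globally asymptotically stable for all sufficiently small $\varepsilon>0$.*

*(c) For all admissible $v_1,v_2$, there are arbitrarily small $\varepsilon>0$ for which $\hat z_\varepsilon$ is Lyapunov stable.*

**Proof:** Theorem 3.1 shows that (a) implies (b), and (b) clearly implies (c). If (a) fails, then Theorem 4.2 applies, as the game is nontrivial. With its perturbations, $\hat z_\varepsilon=z^*$ for all small $\varepsilon$, so (c) fails. QED

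Theorem 4.2 gives a little more than is needed, since it allows $z^*$ to be non-isolated and $n\ne m$.

## 5 Stochastic Perturbations

One might hope to replace (5) by the more familiar device of adding random shocks to the payoffs. Hofbauer and Hopkins (2005, Section 5 and footnote 11) conjectured that the converse would survive this restriction. It does not.

With additive shocks, $p(y)=C_1(Ay)$ and $q(x)=C_2(Bx)$, where $C_i$ sends payoff vectors to choice probabilities. For shocks with a positive density and continuously differentiable $C_i$, the following holds (Hofbauer and Sandholm, 2002, Section 2):

$$C_i'\text{ is symmetric, with zero row sums and nonpositive off-diagonal entries.} \tag{7}$$

**Proposition 5.1** *The game*

$$A=\frac13\begin{pmatrix}3&0&-3\\0&0&0\\-4&-1&5\end{pmatrix},\qquad B=\frac13\begin{pmatrix}-5&1&4\\0&0&0\\3&0&-3\end{pmatrix}$$

*has an isolated interior equilibrium and is not rescaled zero sum. For all continuously differentiable choice functions satisfying (7), every rest point of (1) is locally asymptotically stable.*

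**Proof:** All rows sum to zero, so uniform mixing is an equilibrium. Let $u_1=e_1-e_2$, $u_2=e_2-e_3$ and $u_3=u_1+u_2$. For $k,l\in\{1,2\}$,

$$\bar A=(u_k\cdot Au_l)=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad \bar B=(u_k\cdot Bu_l)=-\begin{pmatrix}2&1\\1&1\end{pmatrix}.$$

Both have determinant 1, so the equilibrium is isolated. Condition (3) would give $\alpha\bar A+\beta\bar B^T=0$, which is impossible.

Fix a rest point. By (7), there $C_1'=\sum_{k=1}^3s_ku_ku_k^T$ and $C_2'=\sum_{l=1}^3t_lu_lu_l^T$ with $s_k,t_l\ge0$. In the basis $u_1,u_2$, the Jacobian of (1) is

$$\begin{pmatrix}0&Q(s)\bar A\\Q(t)\bar B&0\end{pmatrix}-I,\qquad\text{where}\quad Q(s)=\begin{pmatrix}s_1+s_3&s_3\\s_3&s_2+s_3\end{pmatrix}.$$

If $\lambda$ is one of its eigenvalues, then $(\lambda+1)^2$ is an eigenvalue of $M=Q(s)\bar AQ(t)\bar B$. Put $\sigma=\sum s_k$ and $\tau=\sum t_l$. For all $k,l\le3$ we have $u_k\cdot Au_l\ge1$ and $u_l\cdot Bu_k\le-1$, so

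$$\operatorname{tr}M=\sum_{k,l}s_kt_l\,(u_k\cdot Au_l)(u_l\cdot Bu_k)\le-\sigma\tau.$$

Also $\det Q(s)=s_1s_2+s_1s_3+s_2s_3\le\sigma^2/3$, and likewise for $Q(t)$. Therefore

$$0\le\det M\le\frac{\sigma^2\tau^2}{9}\le\frac{(\operatorname{tr}M)^2}{4}.$$

The eigenvalues of $M$ are thus real and nonpositive, and every $\lambda$ has real part $-1$. QED

## 6 Relation to Earlier Proofs

The original converse passes through five steps.

1. The perturbed best responses are differentiated to find the Jacobian of (1).
2. A pair with $f>0$ and $g>0$ is obtained from Theorem 11.4.2 of Hofbauer and Sigmund (1998) on Nash–Pareto pairs.
3. Adapted orthonormal bases are used to build positive definite matrices that produce a positive eigenvalue.
4. Admissible functions with the corresponding Hessians are chosen, although no construction is given.
5. The eigenvalue is followed as the perturbed equilibrium moves with $\varepsilon$, and the principle of linearised instability is applied.

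Here Lemma 4.1 proves step 2 from scratch, and formula (5) with one completed square replaces the other four. For isolated interior equilibria, the statement of that lemma is due to Hofbauer and Sigmund. Adler, Daskalakis and Papadimitriou (2009) prove a related proportionality result for strictly competitive games. The quadratic part of (5) is known in another setting: up to sign, its Hessian is a Davidon–Fletcher–Powell update of a multiple of the identity (Nocedal and Wright, 2006, Chapter 6).

The closest recent work that we know is So and Ma (2025), who study smoothed best responses in discrete time with any number of players. Their non-convergence result also takes the spectral route. Their Lemmas 2, 1 and I.2 correspond to steps 1, 3 and 4, the last supplying steep perturbations with prescribed Hessians.

We claim no new idea in Section 3. The function $F$ is that of Nikaidô and Isoda (1955) for the perturbed game, and Hofbauer and Hopkins trace their use of $V$ to Hofbauer (2000). Hofbauer and Sorin (2006) obtained $\dot V\le-V$ for concave–convex zero sum games, and Ghosh (2026) obtains the same decay in socially concave games.

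## 7 Conclusions

Each half of the characterisation rests on one relation. In a rescaled zero sum game, (4) makes the total gain from best responding decay exponentially. At an isolated interior equilibrium of any other game, (6) makes a suitable perturbed best response stretch a line segment by the factor $1/\varepsilon$. Proposition 5.1 shows that the second half needs more than random payoff shocks. We leave open the description of all games whose mixed equilibria are stable under every such shock.

[^1]: This standard fact is needed to define the dynamics at all. If a differentiable, strictly concave function on a bounded open convex subset of a Euclidean space has a gradient whose norm tends to infinity at the boundary, then that gradient is a bijection onto the whole space (Rockafellar, 1970, Theorem 26.5). Here its inverse is $C^1$, by property 1 and the inverse function theorem.

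[^2]: Any function with these properties will do. For $C^\infty$ perturbations take $\phi(t)=\int_t^\infty\chi(u)\,du/u$, where $\chi$ is smooth and nonincreasing, equals 1 near 0, and vanishes on $[\delta,\infty)$.
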